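# Exact approximation rates and finite lifespan of random feature models for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential rate at which random cosine features approximate any given function in a Gaussian $L^2$-space over $\mathbb R^m$. Almost surely, $N$ features have the same rate as the polynomials of degree $(m!N)^{1/m}$, even if the frequencies are heavy-tailed. For the Gaussian solutions studied by Neufeld and Schmocker, this replaces the rate $N^{-1/2}$ by a stretched exponential with a matching lower bound.

We then show that their spatio-temporal method, which fits exact solutions of the heat equation to the initial condition, has a finite lifespan. For Gaussian data, we compute the time after which every rate-optimal fit diverges. For a compactly supported bump, the exact least squares fit diverges in the weighted norm at every positive time.

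## 1. Introduction

A *random feature model* is a linear combination of randomly drawn functions in which only the coefficients, called the linear readout, are trained (see [13]). Neufeld and Schmocker [12] developed an approximation theory for these models and applied it to the heat equation $\partial_tf=\lambda\Delta f$ on $\mathbb R^m$ in two ways. At a fixed time, they approximate Gaussian solutions by $N$ features with $L^2(w)$-error $\mathcal O(N^{-1/2})$ (see [12, Corollary 6.1], and [12, Corollary 6.2] for a Fokker–Planck equation). On a time interval, they use the exact solutions $e^{-\lambda t|a|^2}\cos(a^\top u-b)$ as features and fit only the initial condition (see [12, Section 6.1.2]). This second method is supported by experiments with a Gaussian weight $w$ and Student-distributed $(a,b)$. We determine how far the rate can be improved and how far the time interval can be extended.

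Rates beyond $N^{-1/2}$ are known in other settings. Bach [1] derived them from eigenvalue decay, Fu and Wang [9] obtained optimal algebraic Sobolev rates, and Ming and Yu [11] proved spectral convergence in several dimensions. Chen, Luo, and Peng [5] gave upper and lower bounds over unit balls of reproducing kernel Hilbert spaces. To our knowledge, neither the exact constant in an exponential rate nor a matching lower bound for each individual function was known.

The first result of this paper, Theorem 3.1, provides both. It is an analogue for random features of the Bernstein–Walsh theorem on polynomial approximation (see [17]). Under mild assumptions, the rate does not depend on the initialization law.

The second result, Theorem 4.3, gives the error at later times. Let the weight and the initial condition be centered Gaussians with covariances $\sigma_w^2I_m$ and $\sigma^2I_m$. Then the model $G_N$ that best fits the initial condition satisfies almost surely

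$$\|f(t,\cdot)-G_N(t,\cdot)\|_{L^2(w)}^2=\left(\frac{\sigma_w^2+2\lambda t}{\sigma_w^2+\sigma^2}\right)^{n}e^{o(n)},\qquad n=(m!N)^{1/m}.$$

Hence the error tends to zero for $t<\sigma^2/(2\lambda)$ and to infinity for $t>\sigma^2/(2\lambda)$. The same holds for every training method that attains the optimal rate at $t=0$.

Several classical ideas enter the proofs. Exponentials with coalescing frequencies span polynomials in the limit (see [2, 7]), and expansions in heat polynomials converge in a time strip (see [16]). Our final step follows the theory of Ostrowski gaps (see [15, Chapter 11]). The new difficulty is that the frequencies do not coalesce, and a growing number of them can be very large. We remove those by a differential operator of low order, and we use two independent initializations to ensure that the target survives this operation.

### 1.1. Outline

Section 2 describes the model. Section 3 contains the approximation rates, and Section 4 treats least squares and the lifespan. The proofs are collected in Sections 5 and 6.

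### 1.2. Notation

From now on, $w$ is the standard Gaussian density on $\mathbb R^m$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(w)$. The probabilists' Hermite polynomials $H_\alpha$ satisfy $\|H_\alpha\|^2=\alpha!$. We write $P_k$ for the orthogonal projection onto $\operatorname{span}\{H_\alpha:|\alpha|=k\}$, and $P_{\le k}$, $P_{\ge k}$, etc. for the corresponding sums. The average of $h$ over the orthogonal group is its spherical mean $\bar h$.

The space of real polynomials $p=\sum p_\alpha x^\alpha$ of degree at most $d$ is $\mathcal P_d$, and $|p|_1:=\sum|p_\alpha|$. Throughout,

$$n:=(m!N)^{1/m},$$

so that $\dim\mathcal P_{\lfloor cn\rfloor}=(c^m+o(1))N$ and $\dim\mathcal P_{\lceil n\rceil}>N$. The dimension $m$ is fixed. Constants $C$ may change from line to line. They are deterministic, as are all Landau symbols, which refer to $N\to\infty$. A quantity is *negligible* if it is $\mathcal O(e^{-An})$ for every $A>0$.

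Finally, $S_th(u):=\mathbb E[h(u+\sqrt tZ)]$ with $Z\sim w$. For $0<t<2$, the heat kernel divided by $w$ belongs to $L^2(w)$. Therefore

$$|S_th(u)|\le C\|h\|\quad\text{locally uniformly in }(t,u)\in(0,2)\times\mathbb R^m.\tag{1}$$

## 2. Random feature learning of the heat equation

The substitutions $u\mapsto u/\sigma_w$ and $t\mapsto2\lambda t/\sigma_w^2$ reduce the problem to $\sigma_w=1$ and $\lambda=1/2$. The solution is then $f(t,\cdot)=S_tf_0$. The following assumption is invariant under this scaling.

**Assumption 2.1.** The pairs $(a_j,b_j)_{j\in\mathbb N}$ in $\mathbb R^m\times\mathbb R$ are i.i.d., and $a_1$ is independent of $b_1$. Both $a_1$ and $b_1\bmod2\pi$ have bounded densities, and $\mathbb E|a_1|^\eta<\infty$ for some $\eta>0$.

This covers the Student initialization $\mathbf t_m\otimes\mathbf t_1$ of [12], as well as Gaussian and uniform initializations.

**Definition 2.2.** Let $g_j(u):=\cos(a_j^\top u-b_j)$ and $\mathcal V_N:=\operatorname{span}\{g_1,\dots,g_N\}$, and let $\Pi_N$ be the orthogonal projection onto $\mathcal V_N$. Each $G=\sum_jy_jg_j\in\mathcal V_N$ defines the *spatio-temporal model*

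$$G(t,u):=S_tG(u)=\sum_{j=1}^Ny_je^{-t|a_j|^2/2}\cos(a_j^\top u-b_j).$$

**Definition 2.3.** The *Hermite radius* $\varrho(h)\in[1,\infty]$ of $h\in L^2(w)$ is given by $1/\varrho(h):=\limsup_k\|P_kh\|^{2/k}$.

**Example 2.4.**

(i) If $h$ is a nonzero multiple of the density of $\mathcal N(\mu,\Sigma)$, then $\varrho(h)=1+\lambda_{\min}(\Sigma)$. If $\mu=0$, we call $h$ a *centered Gaussian*. In this case, $\|P_{2\ell}h\|^{1/\ell}$ and $\|P_{2\ell}\bar h\|^{1/\ell}$ both converge to $1/\varrho(h)$.

(ii) If $\bar h$ does not agree a.e. with an entire function, then $\varrho(h)=\varrho(\bar h)=1$. This applies to $(1+|u|^2)^{-1}$ and to compactly supported functions with nonzero integral.

## 3. Approximation rates

The best possible readout for a target $h$ gives the model $\Pi_Nh$. Its error is determined by the Hermite radius. The proofs are in Section 5.3.

**Theorem 3.1 (Exact approximation rate).** *Let Assumption 2.1 hold and let $h\in L^2(w)$. Then, almost surely,*

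$$\limsup_{N\to\infty}\|h-\Pi_Nh\|^{2/n}=\limsup_{N\to\infty}\mathbb E\big[\|h-\Pi_Nh\|^2\big]^{1/n}=\frac1{\varrho(h)}.$$

*For a centered Gaussian, both upper limits are limits.*

**Corollary 3.2 (Random trigonometric features).** *Theorem 3.1 also holds for the span of $\cos(a_j^\top\cdot)$ and $\sin(a_j^\top\cdot)$, $j\le N$, with $n$ replaced by $(2\,m!N)^{1/m}$.*

**Remark 3.3.** Together with Example 2.4, this gives the optimal dependence on $N$ in [12, Corollaries 6.1(i) and 6.2(i)] for $p=2$ and isotropic Gaussian weights, up to a factor $1+o(1)$ in the exponent.

## 4. Least squares and lifespan

In this section, Assumption 2.1 holds and $f_0$ is bounded and measurable with $\varrho:=\varrho(f_0)<\infty$.

**Definition 4.1.** A sequence $G_N\in\mathcal V_N$ is *accurate* if $\limsup_N\|G_N-\Pi_Nf_0\|^{2/n}$ is at most $1/\varrho$ and strictly less than $1$.

The exact least squares fit $\Pi_Nf_0$ is accurate. For $\varrho>1$, Theorem 3.1 shows that the accurate sequences are precisely those that converge to $f_0$ at the optimal rate. The empirical fit is accurate if it uses enough samples.

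**Proposition 4.2.** *Let $(U_i)_{i\in\mathbb N}\sim w$ be i.i.d. and independent of the features, and let $J_N\ge(17\varrho)^n$. If $G_N$ minimizes $\sum_{i\le J_N}|f_0(U_i)-G(U_i)|^2$ over $G\in\mathcal V_N$, then $(G_N)$ is almost surely accurate.*

For $\varrho>1$, this threshold is polynomial in the reciprocal of the error $\varrho^{-n/2}$. We now state the main result, which is proved in Section 6.3.

**Theorem 4.3 (Error at later times).** *Suppose that $\varrho(\bar f_0)=\varrho$. Almost surely, every accurate sequence has the following properties.*

*(i) For every $t\ge0$,*
$$\limsup_{N\to\infty}\|f(t,\cdot)-G_N(t,\cdot)\|^{2/n}=\frac{1+t}{\varrho}.$$

*(ii) For every $Q=[T_0,T]\times\{|u|\le R\}$ with $0<T_0<T$, $T>2$, and $R>0$,*
$$\limsup_{N\to\infty}\Big(\sup_Q|f-G_N|\Big)^{2/n}=\frac{T-1}{\varrho}.$$

*For a centered Gaussian, these upper limits are limits. The inequalities "$\le$" hold without the assumption on $\bar f_0$.*

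In the original units, this reads as follows.

**Corollary 4.4 (Lifespan).** *Consider $\partial_tf=\lambda\Delta f$ with the weight $\mathcal N(0,\sigma_w^2I_m)$. Almost surely, the following holds for every accurate sequence.*

*(i) Let $f_0$ be a centered Gaussian with covariance $\sigma^2I_m$, and set*
$$t_1:=\frac{\sigma^2}{2\lambda},\qquad t_2:=\frac{\sigma^2+2\sigma_w^2}{2\lambda}.$$
*The weighted $L^2$-error tends to zero for $t<t_1$ and to infinity for $t>t_1$. Moreover, $G_N\to f$ locally uniformly on $(0,t_2)\times\mathbb R^m$. For $t>t_2$, the supremum of $|G_N|$ over any neighborhood of $(t,0)$ tends to infinity.*

*(ii) Let $f_0$ be as in Example 2.4(ii). The weighted $L^2$-error tends to zero at $t=0$ and is unbounded at every $t>0$. Moreover, $G_N\to f$ locally uniformly on $(0,\sigma_w^2/\lambda)\times\mathbb R^m$. For $t>\sigma_w^2/\lambda$, the sequence is unbounded on every neighborhood of $(t,0)$.*

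**Remark 4.5.** The parameters of [12] give $t_1=25$ and $t_2=37.5$, while the experiments there stop at $T=1$. They use a number of samples of order $N^2\ln N$, which Proposition 4.2 does not cover. We also do not decide convergence at $t_1$ and $t_2$ themselves.

**Remark 4.6.** The divergence can be avoided by changing the training weight. Jensen's inequality gives $\|S_th\|_{L^2(w)}\le\|h\|_{L^2(S_tw)}$, and $S_tw\le(1+T)^{m/2}S_Tw$ for $t\le T$. Hence a fit in $L^2(S_Tw)$ controls the $L^2(w)$-error on all of $[0,T]$.

## 5. Proof of results in Sections 2 and 3

### 5.1. Proof of Example 2.4

We have $S_{1+x}H_\alpha(u)=\mathbb E[(u+\sqrt xZ)^\alpha]$, which is a polynomial in $(x,u)$ with nonnegative coefficients. Together with (1), this gives for $-1<x<1$

$$S_{1+x}h(0)=\sum_{\ell\ge0}\langle h,\psi_\ell\rangle x^\ell,\qquad\psi_\ell:=2^{-\ell}\sum_{|\alpha|=\ell}\frac{H_{2\alpha}}{\alpha!},\qquad\|\psi_\ell\|^2=\binom{\ell+m/2-1}{\ell}.\tag{2}$$

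The $\psi_\ell$ form an orthogonal basis of the radial functions. Thus $|\langle h,\psi_\ell\rangle|=\|\psi_\ell\|\,\|P_{2\ell}\bar h\|$, and the series (2) has radius of convergence $\varrho(\bar h)\ge\varrho(h)$.

The entire function $S_1h$ has Taylor coefficients $\langle h,H_\alpha\rangle/\alpha!$. Hence, for $x>0$,

$$\sum_kx^k\|P_kh\|^2=\pi^{-m}\int_{\mathbb C^m}|S_1h(\sqrt xz)|^2e^{-|z|^2}dz.$$

In (i), $S_1h$ is a Gaussian with covariance $I_m+\Sigma$. The integral therefore converges for $x<1+\lambda_{\min}(\Sigma)$ and diverges for $x>1+\lambda_{\min}(\Sigma)$. If $\mu=0$, then (2) is a multiple of $\prod_i(1+\lambda_i(\Sigma)+x)^{-1/2}$. Each factor has positive Taylor coefficients in $-x$, so $|\langle h,\psi_\ell\rangle|\ge c\ell^{-1/2}\varrho(h)^{-\ell}$. This proves (i).

If $\varrho(\bar h)>1$, Mehler's formula shows that the Hermite series of $\bar h$ converges locally uniformly on $\mathbb C^m$. This proves (ii). ∎

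### 5.2. Auxiliary results

For a polynomial $p$, define

$$L_jp:=(p(\partial)g_j)(0)=\operatorname{Re}\big(e^{-\mathbf ib_j}p(\mathbf ia_j)\big).$$

If $q$ is even, then $q(\mathbf ia_j)$ is real, $q(\partial)g_j=q(\mathbf ia_j)g_j$, and $L_j(qp)=q(\mathbf ia_j)L_jp$. With $\tau_k(a):=e^{-|a|^2}|a|^{2k}/k!$, Gaussian integration by parts gives

$$\langle g_j,H_\alpha\rangle=e^{-|a_j|^2/2}L_j(x^\alpha),\qquad\|P_kg_j\|^2=\cos^2(b_j-k\pi/2)\,\tau_k(a_j).\tag{3}$$

**Lemma 5.1.** *There is $C_0$ such that, for all $d\ge1$, $0\ne p\in\mathcal P_d$, and $0<\delta\le1/2$,*
$$\mathbb P\big[|L_1p|\le\delta^{C_0d}|p|_1\big]\le\delta.$$

*Proof.* Let $\tilde p$ be the real or imaginary part of $a\mapsto p(\mathbf ia)$, chosen so that $|\tilde p|_1\ge|p|_1/2$. Expansion in Chebyshev polynomials gives $|\tilde p|_1\le C^d\sup_{[-1,1]^m}|\tilde p|$. Choose $B=[-R,R]^m$ with $1\le R\le\delta^{-C}$ and $\mathbb P[a_1\notin B]\le\delta/3$. The Remez inequality of Brudnyi and Ganzburg [3] states that

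$$\operatorname{vol}\{a\in B:|\tilde p(a)|\le s^d\sup\nolimits_B|\tilde p|\}\le4ms\operatorname{vol}(B),\qquad s>0.$$

Since $a_1$ has a bounded density, $|p(\mathbf ia_1)|>\delta^{Cd}|p|_1$ with probability at least $1-2\delta/3$. Finally, for a small constant $c$, we have $\mathbb P[|\cos(\phi-b_1)|\le c\delta]\le\delta/3$ for every $\phi$. Apply this conditionally on $a_1$ with $\phi=\arg p(\mathbf ia_1)$. ∎

The next lemma shows that $\mathcal V_N$ almost contains the polynomials of degree slightly below $n$. The vertex count in its proof is the one used in scenario optimization (see [4]).

**Lemma 5.2.** *Let $0<\varepsilon<1$ and $A>0$. For large $N$, with probability at least $1-e^{-AN}$, the quantity*
$$\sup\{\|p-\Pi_Np\|:p\in\mathcal P_{\lfloor(1-\varepsilon)n\rfloor},\ \|p\|\le1\}$$
*is bounded by a deterministic negligible sequence.*

*Proof.* Let $d:=\lfloor(1-\varepsilon/2)n\rfloor$, so that $D:=\dim\mathcal P_d\le(1-\varepsilon/4)N$ for large $N$. Fix a small $\delta$, choose $R$ with $\mathbb P[|a_1|>R]\le\delta$, and set $\kappa:=\delta^{C_0d}$ and $\mathcal J:=\{j\le N:|a_j|\le R\}$. Consider the polytope

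$$\{p\in\mathcal P_d:\ \max\nolimits_\alpha|p_\alpha|\le1,\ |L_jp|\le\kappa\text{ for all }j\in\mathcal J\}.$$

If it contains a point with $\max_\alpha|p_\alpha|=1$, then it has such a vertex. A vertex is the unique solution of $D$ of the equations $p_\alpha=\pm1$ and $L_jp=\pm\kappa$, and there are at most $16^N$ choices of equations.

For a fixed choice, the solution $p$ depends on at most $D$ samples. Condition on these and suppose that $\max_\alpha|p_\alpha|=1$. By Lemma 5.1, each remaining sample satisfies $|a_j|>R$ or $|L_jp|\le\kappa$ with probability at most $2\delta$. Such a vertex therefore exists with probability at most $16^N(2\delta)^{\varepsilon N/4}$, which is below $e^{-AN}$ for small $\delta$.

Outside this event, $|p_\alpha|\le\kappa^{-1}\max_{j\in\mathcal J}|L_jp|$ on $\mathcal P_d$. For each $\alpha$, duality gives numbers $c_j$ with $\sum|c_j|\le\kappa^{-1}$ and $p_\alpha=\sum_{j\in\mathcal J}c_jL_jp$ on $\mathcal P_d$. By (3), the model $G:=\sqrt{\alpha!}\sum_jc_je^{|a_j|^2/2}g_j$ satisfies

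$$P_{\le d}G=\frac{H_\alpha}{\sqrt{\alpha!}},\qquad\|P_{>d}G\|\le\frac{\sqrt{\alpha!}}{\kappa}\Big(\sum_{k>d}\frac{R^{2k}}{k!}\Big)^{1/2}\le C^n\sqrt{\frac{|\alpha|!}{d!}}.$$

This is negligible for $|\alpha|\le(1-\varepsilon)n$, and there are at most $N$ such $\alpha$. ∎

We call a polynomial $q$ *slim* if $\deg q\le Cn/(\ln N)^2$ and $|q|_1\le e^{Cn/\ln N}$. Since $\partial_iH_\alpha=\alpha_iH_{\alpha-e_i}$, a slim polynomial satisfies

$$|q(\mathbf ia)|\le e^{o(n)},\qquad\|P_kq(\partial)h\|\le e^{o(n)}\max_{k\le k'\le k+\deg q}\|P_{k'}h\|\tag{4}$$

whenever $|a|,k\le N^C$. Here $q(\partial)$ acts termwise on the Hermite series of $h$.

Set $M:=N/(\ln N)^{2m}$ and $R_N:=(\ln N)^{(2m+1)/\eta}$. We call an index $j\le2N$ *large* if $|a_j|>R_N$.

**Lemma 5.3.** *The following holds for all sufficiently large $N$.*

*(i) Let $j\le2N$, and let $B\subseteq\{1,\dots,2N\}\setminus\{j\}$ be determined by the samples other than the $j$-th. Outside an event of probability $N^{-6}$, if $\#B\le M$, there is an even slim $q$ with $q(\mathbf ia_j)=1$ and $q(\mathbf ia_l)=0$ for all $l\in B$.*

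*(ii) With probability $1-\mathcal O(N^{-5})$, there are even slim polynomials $q_j$ with $q_j(\mathbf ia_l)=\delta_{jl}$ for all large $j,l\le2N$.*

*Proof.* The even polynomials of degree at most $Cn/(\ln N)^2$ form a space of dimension greater than $M$. Choose a nonzero one that vanishes at $\mathbf ia_l$, $l\in B$, as a measurable function of the other samples. Apply Lemma 5.1 with $\delta=N^{-6}$, use $|q(\mathbf ia_j)|\ge|L_jq|$, and normalize. This proves (i).

The number of large indices is binomial with mean $\mathcal O(M/\ln N)$, so it exceeds $M$ with probability at most $2^{-M}$. Applying (i) to every $j$, with $B$ the set of the other large indices, proves (ii). ∎

By Assumption 2.1 and Lemma 5.1, applied to $|x|^2+|a_l|^2$, we have with probability $1-\mathcal O(N^{-2})$ that

$$|a_j|\le N^C,\qquad\min\big(|\cos b_j|,\,|\sin b_j|,\,\big||a_j|^2-|a_l|^2\big|\big)\ge N^{-C}\qquad(j,l\le N,\ j\ne l).\tag{5}$$

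We next bound the readout of a model by its norm.

**Lemma 5.4.** *There is a deterministic $Y_N=n^{n/2+o(n)}$ such that, almost surely for all large $N$,*

$$|y_j|e^{-|a_j|^2/2}\le Y_N\Big\|\sum_{l\le N}y_lg_l\Big\|\qquad\text{for all }y\in\mathbb R^N,\ j\le N.\tag{6}$$

*Proof.* It suffices to prove (6) with failure probability $\mathcal O((\ln N)^{-4})$. Indeed, the Borel–Cantelli lemma then applies along $N_i=\lceil e^{\sqrt i}\rceil$, the bound for $N_i$ covers all $N\le N_i$, and $N_{i+1}/N_i\to1$.

Let $d:=\lceil n\rceil$ and $\delta:=(\ln N)^{-2m-4}$, so that $\delta^{-C_0d}=n^{o(n)}$. Call $l\in\mathcal J$ *good in $\mathcal J$* if there is $p_l\in\mathcal P_d$ with

$$|p_l|_1\le\delta^{-C_0d},\qquad L_{l'}p_l=\delta_{ll'}\quad(l'\in\mathcal J).$$

Since $\dim\mathcal P_d>N$, some nonzero polynomial in $\mathcal P_d$, independent of the $l$-th sample, is annihilated by all other $L_{l'}$, $l'\le N$. By Lemma 5.1, each $l$ is thus good in $\{1,\dots,N\}$ with probability at least $1-\delta$. By Markov's inequality, all but at most $M$ indices are good, except with probability $(\ln N)^{-4}$.

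For $j\le N$, let $B_j$ consist of the indices that are not good in $\{1,\dots,N\}\setminus\{j\}$. This set does not depend on the $j$-th sample. Removing an index preserves goodness, so $\#B_j\le M$ on the above event. Outside a further event of probability $\mathcal O(N^{-2})$, (5) holds and Lemma 5.3(i) applies to every pair $(j,B_j)$.

Fix $j$, let $q$ be the resulting slim polynomial, and let $l$ range over the good indices in $\{1,\dots,N\}\setminus\{j\}$. The functionals of all these indices annihilate each of the polynomials

$$p_*:=1-\sum_l(L_l1)p_l\qquad\text{and}\qquad(|x|^2+|a_l|^2)p_l.$$

We have $\cos b_j=L_jp_*+\sum_l(L_l1)L_jp_l$. By (5), one of the displayed polynomials, say $p$, therefore satisfies $|L_jp|\ge N^{-C}$.

Now $v:=qp/L_jp$ satisfies $L_lv=\delta_{jl}$ for all $l\le N$. It has degree at most $n+o(n)$, and $|v|_1\le n^{o(n)}$. For $G=\sum_ly_lg_l$, (3) gives

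$$|y_j|e^{-|a_j|^2/2}=\Big|\Big\langle G,\sum_\alpha v_\alpha H_\alpha\Big\rangle\Big|\le|v|_1\sqrt{(\deg v)!}\,\|G\|.\qquad∎$$

The exponent $n/2$ is what we need, because Stirling's formula shows for every $\varepsilon>0$ that

$$n^{n/2+o(n)}\sup_{k\ge(1+\varepsilon)n}\frac{R_N^k}{\sqrt{k!}}\quad\text{is negligible.}\tag{7}$$

The last lemma removes the large frequencies. Let $\mathcal C_N$ be deterministic sets of linear combinations of functions $\cos(a^\top\cdot-b)$, with $\|G\|\le C^n$ on $\mathcal C_N$. Below, they are given by strict inequalities that are continuous in the parameters, so the events involved are measurable.

**Lemma 5.5.** *Suppose that, with positive probability, $\mathcal V_N\cap\mathcal C_N\ne\emptyset$ infinitely often. Then, for infinitely many $N$, there are $G,G'\in\mathcal C_N$ and a slim $q$ such that*

$$\tilde G:=q(\partial)G+(1-q(\partial))G'=\sum_j\tilde y_j\cos(a_j^\top\cdot-b_j)$$

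*has only frequencies $|a_j|\le R_N$ and satisfies $\sum_j|\tilde y_j|e^{-|a_j|^2/2}\le n^{n/2+o(n)}$.*

*Proof.* Let $E_N$ be the event that (6) holds and $\mathcal V_N\cap\mathcal C_N\ne\emptyset$. By Lemma 5.4 and the Borel–Cantelli lemma, $\sum_N\mathbb P[E_N]=\infty$. Hence $\mathbb P[E_N]>N^{-2}$ for infinitely many $N$.

Let $E_N'$ be the same event for the features $N+1,\dots,2N$. By independence, $\mathbb P[E_N\cap E_N']>N^{-4}$ for these $N$. If $N$ is large, some outcome therefore lies in $E_N\cap E_N'$ and in the event of Lemma 5.3(ii). Take $G$ and $G'$ from the two blocks of this outcome, and let $q$ be the sum of the $q_j$ over the large $j>N$. Then $q(\partial)$ annihilates the large frequencies of $G$, and $1-q(\partial)$ annihilates those of $G'$. The coefficient bound follows from (4) and (6). ∎

The two operators add up to the identity. For any target $h$, we thus have

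$$h-\tilde G=q(\partial)(h-G)+(1-q(\partial))(h-G').\tag{8}$$

### 5.3. Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* By Lemma 5.2, outside an event of probability $e^{-AN}$, the error $\|h-\Pi_Nh\|$ is at most $\|P_{>(1-\varepsilon)n}h\|$ plus a negligible term. It never exceeds $\|h\|$. Since $A$ and $\varepsilon$ are arbitrary, both upper bounds follow. We also see that $\Pi_Nh\to h$ almost surely.

For the lower bound, let $\varrho:=\varrho(h)<\infty$. Choose $\vartheta,\varepsilon>0$ with $\vartheta^2<\varrho^{-1-2\varepsilon}$, and an infinite set $\mathcal I$ along which $\|P_kh\|^{2/k}\to1/\varrho$. Let $\mathcal N$ be the infinite set of $N$ for which $[(1+\varepsilon)n,(1+2\varepsilon)n]$ contains some $k\in\mathcal I$. Put $\mathcal C_N:=\{G:\|h-G\|<\vartheta^n\}$ for $N\in\mathcal N$, and $\mathcal C_N:=\emptyset$ otherwise.

Suppose that Lemma 5.5 applies. For these $k$, the norm $\|P_k\tilde G\|$ is negligible by (3) and (7). Hence (4) and (8) give $\|P_kh\|\le e^{o(n)}\vartheta^n$. This contradicts $\|P_kh\|^2\ge e^{-o(n)}\varrho^{-(1+2\varepsilon)n}$.

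Thus, almost surely, $\|h-\Pi_Nh\|\ge\vartheta^n$ for all large $N\in\mathcal N$. In particular, the probability of this inequality tends to one along $\mathcal N$. Letting $\varepsilon\to0$ and $\vartheta^2\to1/\varrho$ gives both lower bounds. For a centered Gaussian we can take $\mathcal I=2\mathbb N$, and then $\mathcal N$ is cofinite. ∎

*Proof of Corollary 3.2.* The squared error is the sum of the squared errors for the even and odd parts of $h$. For the even part, apply Section 5.2 and the preceding proof with $b_j=0$ and with $\mathcal P_d$ replaced by its even subspace. For the odd part, use $b_j=\pi/2$ and the odd subspace. Both subspaces have dimension $(1+o(1))d^m/(2\,m!)$, which gives the new value of $n$.

The randomness of $b_j$ was used in two places. In Lemma 5.1 it is no longer needed, since now $|L_1p|=|p(\mathbf ia_1)|$, and the bound on $|p(\mathbf ia_1)|$ proved there also suffices for Lemma 5.3. In Lemma 5.4 it gave a lower bound on $|L_j1|$. In the even case $L_j1=1$. In the odd case, replace the polynomial $1$ by $x_1$ and use that $N^{-C}\le|L_jx_1|\le N^C$ for all $j\le N$ with probability $1-\mathcal O(N^{-2})$. ∎

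## 6. Proof of results in Section 4

### 6.1. A growth estimate

We consider three seminorms $\nu$, each with a number $\Lambda>1$:

- $\nu(h)=\|S_th\|$, with any $\Lambda>1+t$;
- $\nu(h)=\sup_{(t,u)\in Q}|S_th(u)|$, with $Q$ as in Theorem 4.3 and any $\Lambda>T-1$;
- $\nu(h)=\|h\|_{L^4(w)}$, with $\Lambda=3$.

In each case, $\nu(h)\le\sup|h|$ and

$$\nu(P_kh)\le C\Lambda^{k/2}\|P_kh\|.\tag{9}$$

For the third seminorm, (9) is hypercontractivity (see [10, Chapter 5]). For the first two, it follows from the Cauchy–Schwarz inequality and Mehler's formula

$$\sum_\alpha\frac{(S_tH_\alpha)(u)^2}{\Lambda^{|\alpha|}\alpha!}=\Big(1-\frac{(1-t)^2}{\Lambda^2}\Big)^{-m/2}\exp\Big(\frac{|u|^2}{\Lambda+1-t}\Big),\qquad|1-t|<\Lambda,\tag{10}$$

whose right-hand side is $w$-integrable if $\Lambda>1+t$. By (3), (9), and the Hermite generating function, the Hermite series of $g_j$ converges to $g_j$ in $\nu$.

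**Lemma 6.1.** *Almost surely, for each such $(\nu,\Lambda)$ and each $\varepsilon>0$, there is a negligible sequence $\xi_N$ such that, for large $N$ and $K:=\lceil(1+\varepsilon)n\rceil$,*

$$\nu(P_{\ge K}G)\le e^{o(n)}\Lambda^{K/2}\|P_{\ge K}G\|+\xi_N\|G\|\qquad\text{for all }G\in\mathcal V_N.$$

*Proof.* Almost surely, (5), (6), and Lemma 5.3(ii) hold for all large $N$. Fix $j\le N$, and put $s:=|a_j|^2$, $\tau_l:=\tau_l(a_j)$, and $k:=\max(K,\lfloor s\rfloor)$. We first show that

$$\nu(P_{\ge K}g_j)\le N^C\Lambda^{K/2}\sqrt{\tau_k}.\tag{11}$$

If $\Lambda s\le K$, then $\Lambda^l\tau_l$ decreases for $l\ge K$, with ratio at most $1/2$ for $l\ge2K$. Summing (9) gives (11).

If $\Lambda s>K$, then $\Lambda^l\tau_l$ increases for $l\le K$. Writing $P_{\ge K}g_j=g_j-P_{<K}g_j$ and using $\tau_K\le\tau_k$, we obtain

$$\nu(P_{\ge K}g_j)\le1+CK\Lambda^{K/2}\sqrt{\tau_k}.$$

It remains to check that $\Lambda^K\tau_k\ge N^{-C}$. For $s\le K$, we have $\Lambda^K\tau_K\ge e^{-K}K^K/K!\ge c/\sqrt K$. For $s>K$, $\tau_k$ is the largest Poisson weight, so $\tau_k\ge c/\sqrt s$. This proves (11).

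Now let $G=\sum_ly_lg_l$. If $j$ is not large, then $|y_j|\sqrt{\tau_k}$ is at most a negligible multiple of $\|G\|$, by (6) and (7). If $j$ is large, then

$$y_jP_kg_j=P_kq_j(\partial)G-\sum_{l\text{ not large}}q_j(\mathbf ia_l)y_lP_kg_l.$$

By (4), the first term has norm at most $e^{o(n)}\|P_{\ge K}G\|$. By (4), (6), and (7), the norm of the sum is at most a negligible multiple of $\|G\|$. Moreover, $\|P_kg_j\|\ge N^{-C}\sqrt{\tau_k}$ by (3) and (5). This bounds $|y_j|\sqrt{\tau_k}$ for every $j$. Multiplying (11) by $|y_j|$ and summing over $j$ proves the lemma. ∎

### 6.2. Proof of Proposition 4.2

We use the usual Gram matrix argument (see [6]), conditionally on the features. By (9) and Lemma 6.1, $\|G\|_{L^4(w)}\le2^n\|G\|$ on $\mathcal V_N$ for large $N$. In particular, $h:=f_0-\Pi_Nf_0$ satisfies $\|h\|_{L^4(w)}\le C2^n$.

Let $(\phi_l)$ be an orthonormal basis of $\mathcal V_N$, let $\Gamma$ be its empirical Gram matrix, and let $z_l:=J_N^{-1}\sum_i\phi_l(U_i)h(U_i)$. Then $\mathbb E\Gamma=I$, $\mathbb Ez=0$, and

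$$\mathbb E\big[\|\Gamma-I\|_{\mathrm{HS}}^2+|z|^2\big]\le CN^216^n/J_N.$$

By Markov's inequality and the Borel–Cantelli lemma, the expression in brackets is eventually at most $N^4(16/(17\varrho))^n$. Hence $\|G_N-\Pi_Nf_0\|^2=|\Gamma^{-1}z|^2\le4N^4(16/(17\varrho))^n$ for large $N$. ∎

### 6.3. Proof of Theorem 4.3 and Corollary 4.4

*Upper bounds.* Let $\nu$ be one of the first two seminorms, let $\vartheta>\varrho^{-1/2}$, and let $K:=\lceil(1+\varepsilon)n\rceil$. By Theorem 3.1, an accurate sequence eventually satisfies $\|f_0-G_N\|\le\vartheta^n$ and $\|P_{\ge K}G_N\|\le2\vartheta^n$. Decompose

$$f_0-G_N=P_{<K}(f_0-G_N)-P_{\ge K}G_N+P_{\ge K}f_0.$$

By (9) and Lemma 6.1, the first two terms have seminorm at most $e^{o(n)}\Lambda^{K/2}\vartheta^n$. We claim that the third has seminorm at most $CK(\vartheta^2\Lambda)^{K/2}$.

If $\vartheta^2\Lambda\ge1$, this follows from $P_{\ge K}f_0=f_0-P_{<K}f_0$ and (9). If $\vartheta^2\Lambda<1$, it follows by summing (9), provided that $S_tf_0=\sum_kS_tP_kf_0$ for $0<t<1+\varrho$. This identity holds for $t<2$ by (1). For fixed $u$, its left-hand side is holomorphic for $\operatorname{Re}t>0$. Its right-hand side is holomorphic for $|t-1|<\varrho$, by (10) and the nonnegativity of coefficients noted in Section 5.1. The identity thus extends by analytic continuation.

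Letting $\varepsilon$, $\vartheta$, and $\Lambda$ decrease to their lower limits gives "$\le$" in (i) and (ii).

*Lower bounds.* Write $\varphi(x)=\sum_\ell\varphi_\ell x^\ell$ for the series (2) of $f_0$. It has radius $\varrho$, and it equals $f(1+x,0)$ for $-1<x<\varrho$. Choose an infinite set $\mathcal I$ along which $|\varphi_\ell|^{1/\ell}\to1/\varrho$. For a centered Gaussian, take $\mathcal I=\mathbb N$.

**Claim.** *Let $I=[r,r']$ with $1<r<r'$ and $\varrho\notin I$. Let $O\subseteq(0,\infty)\times\mathbb R^m$ be a bounded open neighborhood of $(1+I)\times\{0\}$, and let $0<\beta<\sqrt{r/\varrho}$. There is an infinite set $\mathcal N$, cofinite if $\mathcal I=\mathbb N$, such that almost surely every accurate sequence satisfies $\sup_O|f-G_N|\ge\beta^n$ for all large $N\in\mathcal N$.*

We apply the claim to all rational parameters and all boxes $O$ with rational corners. Taking $O\subseteq Q$ and $r$ close to $T-1$ proves (ii). For (i) with $t>0$, take $\overline O\subseteq(t,t+2)\times\mathbb R^m$ and $r$ close to $1+t$, and note that (1) gives $\sup_O|f-G_N|\le C\|f(t,\cdot)-G_N(t,\cdot)\|$. The case $t=0$ follows from Theorem 3.1. It remains to prove the claim.

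*Step 1: Choice of parameters.* If $r>\varrho$, we may assume that $\beta\ge1$. Choose a closed annulus $\mathcal A\subseteq\mathbb C$ centered at $0$, with outer radius $r_*$, that contains $I$ in its interior and lies either in $\{1<|x|<\varrho\}$ or in $\{|x|>\varrho\}$.

The harmonic function on $\operatorname{int}\mathcal A\setminus I$ with boundary values $1$ on $I$ and $0$ on $\partial\mathcal A$ has a positive minimum on the circle $|x|=r$. By the two-constant theorem (see [14, Section 4.3]), there is $c>0$ such that every function $\Phi$ subharmonic near $\mathcal A$ satisfies

$$\Phi\le0\text{ on }\mathcal A,\quad\Phi\le\ln\big(\beta\sqrt{\varrho/r}\big)\text{ on }I\quad\Longrightarrow\quad\Phi\le-3c\text{ on }\{|x|=r\}.\tag{12}$$

Choose $0<\delta<1/4$ with $\delta|\ln(r/\varrho)|\le c$, and $0<\varepsilon<\delta/2$ with $\varepsilon(1+\ln r_*)<c$. Put $\vartheta:=e^\varepsilon\varrho^{-1/2}$ and

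$$W_N:=\begin{cases}\big[(\tfrac12+\tfrac\delta2)n,\ (\tfrac12+\delta)n\big],&r<\varrho,\\[2pt]\big[(\tfrac12-\delta)n,\ (\tfrac12-\tfrac\delta2)n\big],&r>\varrho.\end{cases}$$

Let $\mathcal N:=\{N:W_N\cap\mathcal I\ne\emptyset\}$. For a rational $0<\zeta<\varrho^{-(1-\delta)/2}$ and $N\in\mathcal N$, define $\mathcal C_N$ by the conditions

$$\|f_0-G\|<\vartheta^n,\qquad\|P_{\le(1-\delta/2)n}(f_0-G)\|<\zeta^n,\qquad\sup_O|f-G|<\beta^n.\tag{13}$$

Put $\mathcal C_N:=\emptyset$ for the other $N$.

Since $f_0-\Pi_Nf_0\perp\mathcal V_N$, Lemma 5.2 shows that $\|P_{\le(1-\delta/2)n}(f_0-\Pi_Nf_0)\|$ is almost surely negligible. Every accurate sequence therefore eventually satisfies the first two conditions in (13), for some such $\zeta$. If the claim fails, Lemma 5.5 thus applies for some $\zeta$. We work with the resulting $N$ and $\tilde G$.

*Step 2: A polynomial in time.* Let $p(x)=\sum_{\ell\le L}p_\ell x^\ell$, with $L:=\lfloor(\frac12+\varepsilon)n\rfloor$, be the Taylor polynomial of

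$$\tilde G(1+x,0)=\sum_j\tilde y_je^{-|a_j|^2/2}\cos(b_j)\,e^{-x|a_j|^2/2}.$$

On bounded sets, the remainder is at most $n^{n/2+o(n)}(CR_N^2)^L/L!$, which is negligible. By (2), $p_\ell=\langle\tilde G,\psi_\ell\rangle$. Hence (4), (8), and (13) give

$$|\varphi_\ell-p_\ell|\le e^{o(n)}\vartheta^n\quad(\ell\le L),\qquad|\varphi_\ell-p_\ell|\le e^{o(n)}\zeta^n\quad\big(\ell\le(1-\delta)n/2\big).\tag{14}$$

A solution $v$ of the heat equation satisfies $|\partial_u^\alpha v|\le(C|\alpha|)^{|\alpha|}\sup_O|v|$ on any fixed compact subset of $O$. This follows by applying the interior gradient estimate (see [8, Section 2.3.3]) on $|\alpha|$ nested cylinders. Since $q$ is slim, (8) and (13) yield

$$|f(1+x,0)-p(x)|\le e^{o(n)}\beta^n\qquad(x\in I).\tag{15}$$

*Step 3: A gap in the Taylor coefficients.* Let $F:=\varphi-p$ if $r<\varrho$, and $F:=p$ if $r>\varrho$. In both cases, (14) and $\limsup|\varphi_\ell|^{1/\ell}=1/\varrho$ give, on $\mathcal A$ and for large $N$,

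$$|F(x)|\le e^{o(n)}\big(\vartheta^n|x|^L+(|x|/\varrho)^L\big)\le e^{cn}(|x|/\varrho)^{n/2}.$$

By (15), $|F|\le e^{o(n)}\beta^n$ on $I$. For $r>\varrho$, this uses that $f$ is bounded and $\beta\ge1$. We can therefore apply (12) to

$$\Phi(x):=\tfrac1n\ln|F(x)|-\tfrac12\ln(|x|/\varrho)-c,$$

and obtain $|F|\le e^{-2cn}(r/\varrho)^{n/2}$ on $|x|=r$. By Cauchy's inequality, the Taylor coefficients of $F$ satisfy

$$\varrho^\ell|F_\ell|\le e^{-2cn}(r/\varrho)^{n/2-\ell}\le e^{-cn}\qquad(\ell\in W_N).$$

If $r<\varrho$, then $\ell>L$ on $W_N$, so $F_\ell=\varphi_\ell$. If $r>\varrho$, then $F_\ell=p_\ell$, and (14) gives

$$\varrho^\ell|\varphi_\ell|\le e^{-cn}+e^{o(n)}\big(\zeta\varrho^{(1-\delta)/2}\big)^n.$$

In both cases, $\varrho^\ell|\varphi_\ell|$ is exponentially small throughout $W_N$, for infinitely many $N\in\mathcal N$. This contradicts $W_N\cap\mathcal I\ne\emptyset$, and proves the claim and the theorem. ∎

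*Proof of Corollary 4.4.* After rescaling, Example 2.4 gives $\varrho=1+\sigma^2/\sigma_w^2$ in (i) and $\varrho=1$ in (ii). By Theorem 4.3, the two critical times are $\varrho-1$ and $\varrho+1$, which we multiply by $\sigma_w^2/(2\lambda)$. The convergence statements in (ii) follow from $\|f_0-G_N\|\to0$ and (1). ∎
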